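# More Data Can Invert Minimum-Norm Discrete Networks on Boolean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the depth-2 discrete networks of Mingard et al. (2025), minimising the weight norm amounts to finding a shortest disjunctive normal form (DNF). Their experiments on 7-bit parity show test accuracy falling as the training set grows. We prove that this effect can be total, and determine how close to a simple function it can occur. For every function $g$ of at most $n/4$ of the $n$ input bits, we construct a fixed target that differs from $g$ on a fraction $\tilde O(n^{-1/2})$ of the inputs. Train on a uniformly random subset containing between $1/\log_2 n$ and $1-1/\log_2 n$ of the cube. With high probability, every minimum-norm interpolator then has test accuracy $o(1)$: on unseen inputs it computes essentially the negation of the target. The same holds for the Bayesian posterior when the weight decay exceeds a fixed power of $\log n$. The exponent $1/2$ is optimal. For balanced $g$ on at most $\sqrt n/4$ bits and the same sample sizes, a perturbation smaller by a polylogarithmic factor leaves the minimum-norm test accuracy at least $1/2-o(1)$.

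## 1 Introduction

A common explanation of generalisation is that training selects a simple function consistent with the data. Mingard et al. (2025) made this explanation concrete with discrete fully connected networks (DFCNs). Each hidden unit of a DFCN is a DNF clause, and the first-layer norm counts literals. Their reference learner, the *min norm oracle*, returns an interpolator of least norm.

They also found a case in which more data is harmful. On 7-bit parity, test accuracy decreases as random examples are added. Their explanation (Appendix B.6) uses specially ordered training sets and concerns the function of greatest DNF complexity. They leave generalisation bounds for the oracle as future work.

This raises two questions. How low can the oracle's accuracy go on *random* training sets? And is the danger confined to targets that, like parity, are far from every simple function? We show that the accuracy can tend to zero for a target that agrees with a single input bit on all but a vanishing fraction of the cube.

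### 1.1 Our contribution

Write $\ell=\lceil\log_2 n\rceil$. The first three results concern uniformly random training sets containing between $1/\ell$ and $1-1/\ell$ of the cube, and hold with high probability for large $n$.

1. **Complete inversion.** Every function of at most $n/4$ bits is within distance $\ell^{30}/\sqrt n$ of a target on which every oracle solution has test accuracy $O(\ell^{-2})$ (Theorem 4.1). One target works for the whole range of sample sizes.

2. **Strong weight decay is inverted too.** The same bound holds for the posterior over interpolators with weight decay $\lambda\ge\ell^5$, at widths between $2^{n-1}$ and $n2^n$.

3. **A matching generalisation bound.** Suppose the target is within distance $\delta\ge 1/n$ of a balanced function of at most $\sqrt n/4$ bits. Then every oracle solution has test accuracy at least $1/2-O(\ell^4\sqrt n\,\delta)$ (Theorem 4.2). For these functions, the distance needed to push the oracle a constant below chance is therefore $\tilde\Theta(n^{-1/2})$.

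4. **A learning curve from one to zero.** For each fixed $k$, a target close to $k$-parity is learned with accuracy $1-o(1)$ from $\ell^2$ examples, and with accuracy $o(1)$ from half the cube (Corollary 4.3).

### 1.2 Related work

Below-chance generalisation is known as anti-learning (Kowalczyk & Chapelle, 2005). Simon et al. (2021) give a spectral condition under which the first examples increase the error of kernel regression. Loog & Viering (2022) survey non-monotone learning curves.

The closest results for short interpolators point in the opposite direction to ours. Manoj & Srebro (2023) consider the shortest interpolating *program* on i.i.d. data. If some program of length $o(m)$ has error $\delta<1/2$, their learner has expected error at most $1-\delta^\delta(1-\delta)^{1-\delta}+o(1)$ from $m$ examples. Its error therefore tends to zero on our targets. Harel et al. (2024) prove tempered overfitting for minimal deep threshold networks. Our example shows that DNF length admits no guarantee of this kind.

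Several ingredients have precedents. Blais & Tan (2015) showed that changing a small part of a truth table can greatly shorten its DNF. Ellis (2011) used Hamming balls with random centres to build large irredundant families of subcubes, and half of our construction starts from that idea. Our union bounds are versions of Occam's razor (Blumer et al., 1987). The main new step is to classify the clauses that compete with the planted ones, so that we control every minimiser.

## 2 Preliminaries and intuition

Throughout, $n$ is sufficiently large. Implied constants are absolute unless stated otherwise. The *distance* between two functions is the fraction of inputs on which they differ.

### 2.1 DFCNs as unions of subcubes

Let $x^J$ denote $x\in\{0,1\}^n$ with the coordinates in $J$ flipped, and write $x^i=x^{\{i\}}$. The subcube through $x$ with free coordinates $F$ is $[x,F]=\{x^J:J\subseteq F\}$. We identify a clause with its set of satisfying inputs. A clause of dimension $d$ has $n-d$ literals.

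**Definition 2.1 (DFCN; Mingard et al., 2025).** A DFCN $\theta$ of width $M$ has a sign $\beta\in\{\pm1\}$ and weights $W^{(1)}\in\{-1,0,1\}^{M\times n}$ and $W^{(2)}\in\{0,\beta\}^M$. Its biases are set so that each nonzero row with nonzero output weight computes the clause whose literals are given by that row. Other rows are switched off. The network outputs the OR of its clauses if $\beta=1$, and the negation of this OR if $\beta=-1$. Its norm is $\|\theta\|_1=\|W^{(1)}\|_1+\|W^{(2)}\|_1$.

We take $2^{n-1}\le M\le n2^n$, which includes the fully expressive widths used in their experiments.

### 2.2 Training algorithms

The training set $S$ is a uniformly random set of $m$ inputs, labelled by the target $f$. The *test accuracy* is the fraction of inputs outside $S$ that are classified correctly. Unless stated otherwise,

$$2^n/\ell\;\le\; m\;\le\;(1-1/\ell)\,2^n. \tag{1}$$

**Min norm oracle.** An *oracle solution* is an exact minimiser of $\|W^{(1)}\|_1$, or of $\|\theta\|_1$, among the networks that fit $S$. The sign may be optimised or fixed to $1$. Our results hold under all four conventions and for every way of breaking ties.

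**Posterior with weight decay.** This is the distribution $\pi_\lambda(\theta)\propto \mathbb 1[\theta\text{ fits }S]\,e^{-\lambda\|\theta\|_1}$.

### 2.3 How a small norm can select the wrong label

We set $f=1$ on a sparse set called the *hub*. The hub is arranged so that many subcubes $[z,B]$ lie inside it, except for a base $z$ and its neighbours $z^i$, called tips. If the base is unseen, one clause can then cover any chosen set of tips.

Where $g=0$, a clause may take as many tips as it likes. Rare positive examples force these clauses into the network. Every additional tip saves a literal, so the oracle takes all the unseen tips and predicts $1$.

Where $g=1$, the hub is shallow and a clause can take only about $Q$ tips. An unseen tip wastes a place that a positive example could have used. The oracle leaves the unseen tips out and predicts $0$.

## 3 The target before training

### 3.1 Construction

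Let $g$ depend on at most $n/4$ bits. Choose $b$ so that $b+1$ is the power of two in $(\sqrt n/(4\ell),\sqrt n/(2\ell)]$, and set

$$a=\Big\lfloor \frac{b+1}{\ell^5}\Big\rfloor,\quad r=\ell^7,\quad Q=\Big\lfloor \frac b{\ell^{12}}\Big\rfloor,\quad \eta=\frac{\ell^{16}}Q,\quad D=\lfloor\sqrt n\rfloor,\quad \varepsilon=\ell^{-3}.$$

Split the input as $x=(u,y,v)$. The part $u$ holds the bits on which $g$ depends. The part $y$ consists of $r$ *groups*, each made of $a$ *blocks* of $b$ bits. Since $rab\le n/4$, the remaining part $v$ has $N\ge n/2$ bits.

The Hamming code of length $b$ has density $1/(b+1)$ and minimum distance $3$. Every word outside it has exactly one neighbour in it.

**Definition 3.1 (Code hub).** Let $\nu_j(x)$ count the blocks of group $j$ that are codewords. Group $j$ is *on* at $x$ if $|x|+\nu_j(x)+j$ is even, where $|x|$ is the Hamming weight. Otherwise it is *off*. Set

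$$H_1=\{x: g(x)=1,\text{ and some group }j\text{ is on with }2\le\nu_j(x)\le Q\}.$$

A flip that moves a block of group $j$ into or out of the code preserves the status of group $j$. Every other flip reverses it.

**Definition 3.2 (Ball hub).** Make each pair in $\{0,1\}\times\{0,1\}^N$ a *centre* independently with probability $\ell^2/\binom ND$. The two entries are its *colour* and *position*. The colour of an input is the parity of $|u|+|y|$. Let $\Delta(x,c)$ be the set of coordinates where $v$ differs from the position of $c$, and call $|\Delta(x,c)|$ the distance from $x$ to $c$. Set

$$H_0=\{x:g(x)=0,\text{ and some centre of the colour of }x\text{ is at distance}<D\}.$$

The hub is $H=H_0\cup H_1$.

**Definition 3.3 (Fans).** A *fan* is a pair $(z,B)$ of one of the following two kinds. Its *base* is $z$ and its *tips* are the points $z^i$ with $i\in B$.

- In a *code fan*, $g(z)=1$ and some group $j$ is on at $z$ with $\nu_j(z)=0$. The set $B$ consists of the $a$ coordinates that move a block of that group into the code. Then $z^J\in H_1$ whenever $J\subseteq B$ and $2\le|J|\le Q$.
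- In a *ball fan*, $g(z)=0$ and $B=\Delta(z,c)$ for a centre $c$ of the colour of $z$ at distance $D+1$. Then $z^J\in H_0$ whenever $J\subseteq B$ and $|J|\ge2$.

**Definition 3.4 (Regular input).** An input $x$ is *regular* if the following hold, with centres of both colours counted.

- **(R1)** $\nu_j(x)\le1$ for all $j$, and $\sum_j\nu_j(x)\le2\ell^2$.
- **(R2)** No centre is at distance less than $D$ from $x$.
- **(R3)** Every input within Hamming distance $2\ell$ of $x$ has at most $\ell^3$ centres at distance at most $D$.
- **(R4)** Distinct centres $c,c'$ at distance at most $D+2\ell$ from $x$ satisfy $|\Delta(x,c)\cap\Delta(x,c')|\le\ell^3$.

Condition (R1) depends only on $y$ and implies $x\notin H_1$. The other conditions depend only on $v$, and (R2) implies $x\notin H_0$.

**Lemma 3.5 (A small covering family).** There are a choice of centres and a family $\mathcal F$ of fans such that:

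1. there are $O(\varepsilon2^n)$ irregular inputs, and $|H_0|=O(\ell^22^n/\sqrt n)$;
2. there are at most $n2^n$ ball fans altogether, and $|\mathcal F|=O(\varepsilon2^n/Q)$;
3. all but $2^n/n$ inputs are tips of at least $\ell^2$ fans of $\mathcal F$ with distinct bases.

*Proof.* See Appendix A.1. ∎

Fix these centres and this family.

**Definition 3.6 (Random target).** Set $f=1$ on $H$. Independently for each $x\notin H$, set $f(x)=1-g(x)$ with probability $\eta$, and $f(x)=g(x)$ otherwise.

The target of Theorem 4.1 is one fixed outcome of this experiment.

### 3.2 Classifying the available clauses

Put $d_{\max}=4\ell^3\sqrt n$. A subcube of dimension $d$ is called

- *thin* if it has at most $n^2$ points outside $H$;
- *small* if $d\le\ell^{10}$;
- *heavy* if $\ell^{10}<d\le d_{\max}$ and it has at least $d\ell^3$ points in $g^{-1}(0)\setminus H$.

The negative examples will exclude all subcubes that are not thin, and all but a few heavy ones. The next two lemmas describe what remains.

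**Lemma 3.7 (Clauses where $g=1$).** Let $C$ be thin and not small, and let it contain a regular $x$ with $g(x)=1$. Then $C$ has dimension at most $Q+2\ell+1$ and contains at most $Q+3\ell$ regular points.

**Lemma 3.8 (Clauses where $g=0$).** Let $C$ be thin and not small, and let it contain a regular $x$ with $g(x)=0$. Then $C$ has dimension at most $d_{\max}$, and one of the following holds:

1. $C$ is heavy;
2. $x$ is the only regular point of $C$;
3. $C=[z,F]$ for a ball fan $(z,B)$ and some $F\subseteq B$.

*Proofs.* See Appendices A.2 and A.3. ∎

## 4 Trained neural networks

### 4.1 The network learns the negation of the target

**Theorem 4.1 (Inversion).** Let $g$ depend on at most $n/4$ bits. There is a Boolean function $f$ at distance at most $\ell^{30}/\sqrt n$ from $g$ with the following property. For every $m$ satisfying (1), with probability at least $1-2^{-n}$ over $S$:

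1. every oracle solution has test accuracy $O(\ell^{-2})$;
2. for every $\lambda\ge\ell^5$, the mean test accuracy under $\pi_\lambda$ is $O(\ell^{-2})$.

The failure probabilities, summed over all $m$ in (1), are also at most $2^{-n}$.

*Proof.* See Appendix B. ∎

The last sentence shows that the conclusion holds along the whole range (1) when examples are added one at a time. At the lower end of that range almost every input is unseen. The network then misclassifies a $1-o(1)$ fraction of the entire cube.

### 4.2 The distance $n^{-1/2}$ is optimal

**Theorem 4.2 (Generalisation bound for the oracle).** Let $g$ depend on at most $\sqrt n/4$ bits. Let $f$ be any function at distance at most $\delta$ from $g$, where $\delta\ge1/n$, and let $m$ satisfy (1). With probability at least $1-2^{-n}$, every oracle solution makes $O(\ell^3\sqrt n\,\delta\,2^n)$ errors on at least one of the classes $f^{-1}(0)$ and $f^{-1}(1)$. If $g$ is balanced, its test accuracy is also at least

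$$\tfrac12-O(\ell^4\sqrt n\,\delta).$$

*Proof.* See Appendix C. ∎

Two constraints meet at $n^{-1/2}$. Up to logarithmic factors, the oracle uses at most $\delta2^n$ clauses. Covering many unseen negatives with so few clauses requires dimension at least about $1/\delta$. However, the negatives in a clause of dimension $d$ typically have about $d$ positive neighbours, which limits $d$ to about $\delta n$.

### 4.3 The special case of sparse parity

**Corollary 4.3.** Fix $k\ge1$, let $g$ be $k$-parity, and let $f$ be given by Theorem 4.1. For each $m$ in the ranges below, with probability $1-o(1)$ every oracle solution has the stated test accuracy.

| Training set size | Test accuracy |
|---|---|
| $\ell^2\le m\le n^{1/3}$ | $1-o(1)$ |
| $2^n/\ell\le m\le(1-1/\ell)2^n$ | $o(1)$ |

*Proof.* The second row is Theorem 4.1. In the first row, $f=g$ on $S$ with probability $1-o(1)$. An oracle solution then has at most $K=(k+1)2^k$ literals. There are $n^{O_k(1)}$ functions with such a representation. Each one other than $g$ differs from $g$ on at least a $2^{-K-k}$ fraction of the inputs, so it agrees with $g$ on $S$ with probability $e^{-\Omega_k(\ell^2)}$. By a union bound, with probability $1-o(1)$ every oracle solution computes $g$. ∎

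## 5 Discussion

For the min norm oracle, being close to a simple function does not make a target safe. With $k=1$ in Corollary 4.3, the oracle first learns $x_1$, which is almost always correct. Given far more correctly labelled data, it predicts $\neg x_1$ on almost every unseen input. The cause is that the norm rewards covering unseen inputs in one region and penalises it in another, whatever their labels. Theorems 4.1 and 4.2 locate, up to logarithmic factors, how much of the truth table must change for this to happen.

**Limitations.** The logarithmic factors are large, so the results say nothing quantitative about $n=7$. The target is constructed, and we do not determine the learning curve of full parity on random samples. The posterior result concerns equilibrium with a hard likelihood and growing weight decay. It does not cover fixed $\lambda$ or finite runs of a sampler. Theorem 4.2 is proved only for the oracle.

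**Future directions.** It would be useful to know the smallest sample size at which complete inversion can occur. Another question is whether a third layer restores a guarantee like the one for shortest programs.

## A Geometry of the hub

### A.1 Proof of Lemma 3.5

We bound five expectations: the number of irregular inputs, $|H_0|$, the number of ball fans, $|\mathcal F|$, and the number of exceptions to item 3. By Markov's inequality, some outcome makes all five at most six times their expectations.

**Regularity.** For a uniform input, the blocks are codewords independently with probability $1/(b+1)$. Hence (R1) fails with probability at most

$$r\binom a2(b+1)^{-2}+e^{-\ell^2/3}\le\varepsilon.$$

The expected number of centres of a given colour at distance $t$ from an input is $\ell^2\binom Nt/\binom ND$. Summing over $t<D$ shows that (R2) fails with probability $O(\ell^2/\sqrt n)$. This also bounds the expected density of $H_0$.

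The number of centres within distance $D$ of an input is binomial with mean at most $3\ell^2$. It exceeds $\ell^3$ with probability at most $e^{-\ell^3}$. Only $e^{O(\ell^2)}$ inputs occur in (R3), so (R3) fails with probability $e^{-\Omega(\ell^3)}$.

For (R4), the expected number of centres within distance $D+2\ell$ is $e^{O(\ell^2)}$. Two independent uniform subsets of $[N]$ of prescribed sizes at most $2\sqrt n$ share at least $t$ elements with probability at most $(4n/N)^t/t!\le8^t/t!$. Taking $t=\ell^3$, the expected number of pairs violating (R4) is $e^{-\Omega(\ell^3)}$.

**The number of fans.** There are at most $r2^n$ code fans. The expected number of ball fans is at most $2^n\ell^2(N-D)/(D+1)=o(n2^n)$. Independently put each code fan in $\mathcal F$ with probability $2\ell^2/b$, and each ball fan with probability $2\ell^2/(N-D)$. Then

$$\mathbb E|\mathcal F|=O(\ell^92^n/b)=O(\varepsilon2^n/Q).$$

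**Coverage.** Each group has $\nu_j=1$ with probability at least $\ell^{-5}/2$. So all but an $e^{-\Omega(\ell^2)}$ fraction of the inputs have such a group with $j$ even and another with $j$ odd. One of the two is on. If $g(x)=1$, flipping any bit of its codeword block gives the base of a code fan with tip $x$. This yields $b$ distinct bases.

If $g(x)=0$, then with probability at least $1-e^{-\ell^2}$ a centre $c$ of the colour of $x$ lies at distance exactly $D$. Flipping any bit of $v$ outside $\Delta(x,c)$ gives the base of a ball fan with tip $x$. This yields $N-D$ distinct bases.

In both cases, the number of these fans kept in $\mathcal F$ is binomial with mean $2\ell^2$. It is below $\ell^2$ with probability at most $e^{-\ell^2/4}$. The expected fraction of exceptions to item 3 is thus $e^{-\Omega(\ell^2)}=o(1/n)$. ∎

### A.2 Proof of Lemma 3.7

We repeatedly use the following consequence of thinness:

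$$\text{a subcube of }C\text{ that is disjoint from }H\text{ has dimension at most }2\ell. \tag{2}$$

**One group has many free coordinates.** Starting at $x$ and varying only $u$, or only $v$, never enters $H$. So each of these parts has at most $2\ell$ free coordinates.

Next, choose one free coordinate from each group that has one and satisfies $\nu_j(x)=0$. Varying the chosen coordinates keeps every $\nu_j\le1$, so there are at most $2\ell$ such groups. By (R1), at most $2\ell+2\ell^2$ groups have a free coordinate.

Since $C$ is not small, some group $j$ has a set $F$ of $q>2\ell+2$ free coordinates. Put $A=[x,F]$.

**There are no other free coordinates.** Suppose $i\notin F$ is free. On $A$, every group other than $j$ has at most one codeword block. On $A^i=\{p^i:p\in A\}$, the only possible further exception is the group $j'$ containing $i$, if there is one. Since $\nu_{j'}$ is constant on $A^i$, group $j'$ is off at $p^i$ for half of the points $p\in A$. If there is no such group, use all $p\in A$.

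For each such $p$, group $j$ is off at one of $p$ and $p^i$, and that point is outside $H_1$. It is also outside $H_0$, because it either has $g=1$ or has the same $v$ as $x$. This gives at least $2^{q-1}>n^2$ points outside $H$, a contradiction. Hence $C=A$.

**Each free coordinate toggles its own block.** A point of $C$ lies in $H$ exactly when group $j$ is on and $2\le\nu_j\le Q$. Consider an edge of $C$ along which the changing block is a non-codeword at both ends. Group $j$ is off at one end, so that end is outside $H$.

Suppose a block has two free coordinates. Partition $C$ into $2^{q-2}$ squares in these two directions. In each square the block is a codeword at no more than one corner, so each square contains an edge of the kind just described. This contradicts thinness.

So each block has at most one free coordinate. The same argument, with $2^{q-1}$ parallel edges, shows that this coordinate moves the block into or out of the code.

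We may therefore write $C=[z,F]$ with $\nu_j(z^J)=\nu_j(z)+|J|$. Points with $|J|>Q$ are outside $H$. If $q>Q$, they include a subcube of dimension $q-Q-1$, so (2) gives $q\le Q+2\ell+1$. A regular point must have $|J|\le1$, so there are at most $q+1\le Q+3\ell$ regular points. ∎

### A.3 Proof of Lemma 3.8

Let $d>\ell^{10}$ be the dimension of $C$. Starting at $x$ and varying only $u$, or only $y$, never enters $H$. By (2), the set $F$ of free coordinates in $v$ satisfies $|F|\ge d-4\ell\ge d/2$. Put $A=[x,F]$.

Call a point of $A$ *exposed* if it satisfies (R2). Exposed points are outside $H$, so there are at most $n^2$ of them. The point $x$ is exposed.

**Many directions lead to one centre.** Some exposed $p$ within Hamming distance $\ell$ of $x$ has at most $|F|/2$ exposed neighbours in $A$. Otherwise, sequences of $\ell$ distinct flips from $x$ would reach at least $(|F|/2-\ell)^\ell/\ell!>n^2$ exposed points.

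If $i\in F$ and $p^i$ is not exposed, then $i\in\Delta(p,c)$ for a centre $c$ at distance exactly $D$ from $p$. By (R3) there are at most $\ell^3$ such centres. For one of them, the set $G=F\cap\Delta(p,c)$ satisfies

$$|G|\ge d/(4\ell^3).$$

Since $|G|\le D$, we get $d\le d_{\max}$.

**Two flips escape all other balls.** Let $J$ be a set of at most two free coordinates of $C$, disjoint from $G$. We claim that for at least $d\ell^3$ two-element sets $I\subseteq G$,

$$\text{no centre other than }c\text{ is at distance less than }D\text{ from }p^{J\cup I}. \tag{3}$$

Let $p'$ be within Hamming distance $2\ell$ of $x$. Call $i\in G$ *safe at* $p'$ if $i\notin\Delta(p',c')$ for every centre $c'\ne c$ within distance $D$ of $p'$. There are at most $\ell^3$ such centres by (R3). By (R4), each satisfies

$$|\Delta(p,c)\cap\Delta(p',c')|\le\ell^3+4\ell.$$

So at most $2\ell^6$ coordinates of $G$ are unsafe.

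A safe flip increases the distance to each of these centres $c'$. Centres that were farther away than $D$ remain at distance at least $D$. Every centre is at distance at least $D-2$ from $p^J$, so two successive safe flips achieve (3). Since $|G|\ge\ell^7/4$, the number of pairs obtained is at least

$$\tfrac12(|G|-2\ell^6-1)^2\;\ge\;\frac{|G|^2}4\;\ge\;\frac{d^2}{64\ell^6}\;\ge\; d\ell^3.$$

This proves the claim.

**The heavy cases.** There are three.

- Suppose $C$ has a free coordinate $i$ outside $v$. If $g(x^i)=1$, then $i$ belongs to $u$ and all points of $A^i$ satisfy (R1). They are then outside $H$, contrary to (2). So $g=0$ on $A\cup A^i$. One of these two faces has the colour opposite to $c$. Applying the claim with $J=\emptyset$ or $J=\{i\}$ shows that $C$ is heavy.
- Suppose $C=A$ and its colour differs from that of $c$. Applying the claim with $J=\emptyset$ shows that $C$ is heavy.
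- Suppose $C=A$ and $|F\setminus G|\ge2$. Take $J\subseteq F\setminus G$ of size two. The points $p^{J\cup I}$ are at distance exactly $D$ from $c$. Those satisfying (3) are exposed, so $C$ is heavy.

**The remaining cases.** Now $C=A$, its colour is that of $c$, and $|F\setminus G|\le1$. If $F=G$, every point of $C$ other than $p$ is at distance less than $D$ from $c$. Then $x=p$ is the only regular point. If $F\setminus G=\{i\}$, put $z=p^i$. Then $(z,\Delta(z,c))$ is a ball fan, $F\subseteq\Delta(z,c)$, and $C=[z,F]$. ∎

## B Proof of Theorem 4.1

We first draw $f$ as in Definition 3.6 and put each input in $S$ independently with probability $\rho\in[1/\ell,1-1/\ell]$. Section B.3 passes to a fixed $f$ and a fixed sample size.

Let $S^+$ and $S^-$ be the positive and negative examples. A subcube is *allowed* if it avoids $S^-$. An allowed subcube is *maximal* if no larger allowed subcube contains it. Put $T^*=\lfloor2^{n+1}/Q\rfloor$.

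Define a dictionary $\mathcal D$, which depends only on $S^-$. It consists of

- all small subcubes;
- all allowed heavy subcubes;
- for each ball fan $(z,B)$, the subcube $[z,B^*]$, where $B^*=\{i\in B:z^i\notin S^-\}$.

### B.1 Utility lemma

We use McDiarmid's inequality (1989). Suppose a function of $2^n$ independent variables changes by at most $\gamma$ when one variable changes. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(2^n\gamma^2))$.

**Lemma B.1.** With probability at least $1-e^{-n^{1.4}}$ over $f$ and $S$, the following hold.

- **(E1)** Every allowed subcube is thin. Every subcube that avoids $S^+$ has dimension at most $2\ell$.
- **(E2)** All but $3\cdot2^n/n$ inputs are tips of a fan in $\mathcal F$ whose base is outside $S$.
- **(E3)** Every union of at most $T^*$ small allowed subcubes contains fewer than $\varepsilon2^n$ regular points.
- **(E4)** No union of at most $T^*$ small subcubes contains $S^-$ and avoids $S^+$.
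- **(E5)** If a union of at most $T^*$ members of $\mathcal D$ contains every regular point of $S^+\cap g^{-1}(0)$, then it misses fewer than $\varepsilon2^n$ regular points of $g^{-1}(0)\setminus S^-$.

*Proof.* The states of the inputs (positive example, negative example, unseen) are independent. Every input is in $S^+$ with probability at least $\rho\eta$. Every input outside $H$ is in $S^-$ with probability at least $\rho\eta$. Since $\rho\eta\ge n^{-1/2}$, a union bound shows that (E1) fails with probability at most $2\cdot3^ne^{-n^{3/2}}$.

For (E2), consider an input covered by Lemma 3.5(3). All of its bases are sampled with probability at most $\rho^{\ell^2}\le1/n$. Changing the state of one input affects only its $n$ neighbours. McDiarmid's inequality bounds the failure probability by $\exp(-2^{n+1}/n^4)$.

Next we bound $|\mathcal D|$. A point of $g^{-1}(0)\setminus H$ is in $S^-$ with probability at least $1/(2\ell)$. The expected number of allowed heavy subcubes is therefore at most

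$$\sum_{d\ge1}2^nn^de^{-d\ell^2/2}\le2^n.$$

An input lies in at most $(n+1)^{d_{\max}}=2^{o(n)}$ heavy subcubes. By McDiarmid's inequality, at most $2^{n+1}$ heavy subcubes are allowed, except with probability $\exp(-2^{n-o(n)})$. In that case

$$|\mathcal D|\le2^n(n+1)^{\ell^{10}}+2^{n+1}+n2^n\le2^ne^{\ell^{11}}.$$

A family of at most this size has at most

$$\big(e\,2^ne^{\ell^{11}}/T^*\big)^{T^*}\le\exp(3\ell^{11}2^n/Q) \tag{4}$$

subfamilies with at most $T^*$ members. On the other hand,

$$(1-\rho\eta)^{\varepsilon2^n}\le\exp(-\ell^{12}2^n/Q). \tag{5}$$

For a fixed union to violate (E3), at least $\varepsilon2^n$ specified regular points must avoid $S^-$. For it to violate (E4), every regular point must avoid a specified one of $S^+$ and $S^-$. Both probabilities are bounded by (5). We take a union bound using (4), applied to the family of small subcubes.

For (E5), condition on $S^-$, which fixes $\mathcal D$. The other inputs are then in $S^+$ independently, each with probability at least $\rho\eta$. For a fixed union to violate (E5), at least $\varepsilon2^n$ specified points must avoid $S^+$. So (4) and (5) apply again. Adding the failure probabilities proves the lemma. ∎

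### B.2 Interpolators of nearly minimum norm

**Proposition B.2.** Assume (E1)–(E5). There is a number $K_0\ge2^n$ such that:

1. some interpolator with $\beta=1$ has $\|\theta\|_1\le K_0$;
2. every interpolator with $\|W^{(1)}\|_1\le(1+\varepsilon)K_0$ has $\beta=1$;
3. if an interpolator as in item 2 has at most $2^n/n^3$ non-maximal clauses, it agrees with $g$ on only $O(\varepsilon2^n)$ inputs outside $S$.

*Proof.* Let $s=|S^+\cap g^{-1}(1)|$.

**A short interpolator.** Whenever possible, assign a positive example to one fan of $\mathcal F$ that has it as a tip and has an unseen base. Cover the remaining positive examples by singletons.

For a ball fan, cover all its assigned tips by one clause $[z,F]$, where $F$ is the set of their directions. For a code fan with $t$ assigned tips, use $\lceil t/Q\rceil$ such clauses, each with $|F|\le Q$. Every such clause consists of an unseen base, positive examples and hub points, so it is allowed.

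By (E2) and Lemma 3.5, the number of clauses is at most

$$\frac sQ+|\mathcal F|+\frac{3\cdot2^n}n\;\le\; T_0:=\frac{s+c_0\varepsilon2^n}Q$$

for an absolute constant $c_0\ge1$. This is less than $M$. Put $K_0=(n+1)T_0$. Then $K_0\ge2^n$, and item 1 holds.

**Counting clauses.** Take an interpolator with $\|W^{(1)}\|_1\le(1+\varepsilon)K_0$. Let $T$ be the number of its clauses of dimension at most $d_{\max}$. Then $T\le(1+\varepsilon)K_0/(n-d_{\max})$. Both $d_{\max}/n$ and $\ell/Q$ are $o(\varepsilon)$, so

$$T(Q+3\ell)\le s+O(\varepsilon2^n),\qquad T+2^n/n\le T^*. \tag{6}$$

**The sign.** If $\beta=-1$, the clauses cover $S^-$ and avoid $S^+$. By (E1) they are all small, and by (6) there are at most $T^*$ of them. This contradicts (E4). Thus $\beta=1$, and every clause is allowed and thin.

**The region $g=1$.** By (E3), the small clauses cover fewer than $\varepsilon2^n$ regular points. By Lemma 3.7, the other clauses cover at most $T(Q+3\ell)$ regular points with $g=1$. By (6), the network outputs $1$ on at most $s+O(\varepsilon2^n)$ regular points of this region.

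These include all regular positive examples in the region, of which there are at least $s-O(\varepsilon2^n)$. So the network outputs $1$ on only $O(\varepsilon2^n)$ unseen regular points with $g=1$.

**The region $g=0$.** Consider the clauses that contain a regular point with $g=0$. By Lemma 3.8 there are at most $T$ of them. We replace each by members of $\mathcal D$ that lie inside it and cover all its regular points.

- A small or heavy clause is already in $\mathcal D$.
- A clause with only one regular point is replaced by that singleton.
- Suppose a maximal clause has the form $[z,F]$ for a ball fan $(z,B)$ with $F\subseteq B$. Then $z\notin S^-$ and $F\subseteq B^*$. The subcube $[z,B^*]$ is allowed, since all its points other than the base and tips lie in $H_0$. Maximality gives $F=B^*$, so the clause is in $\mathcal D$.
- By Lemma 3.8, any remaining clause is non-maximal. Replace it by its regular points, of which there are at most $n^2$.

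This uses at most $T+2^n/n\le T^*$ members of $\mathcal D$. Their union contains every regular point of $S^+\cap g^{-1}(0)$, and the network outputs $1$ on it. By (E5), the network outputs $0$ on fewer than $\varepsilon2^n$ unseen regular points with $g=0$.

Adding the $O(\varepsilon2^n)$ irregular inputs proves item 3. ∎

### B.3 Completing the proof

**Fixing the target.** For $m$ satisfying (1), take $\rho=m/2^n$. The event $|S|=m$ is independent of $f$. It has probability at least $1/(2^n+1)$, because $m$ is a mode of $|S|$. Conditioned on it, $S$ is a uniform set of size $m$.

Let $p_m(f)$ be the probability that one of (E1)–(E5) fails for such a set. Lemma B.1 gives

$$\mathbb E_f\sum_m p_m(f)\le(2^n+1)^2e^{-n^{1.4}}<2^{-n}/3.$$

With probability at least $1/2$, Definition 3.6 flips at most $2\eta2^n$ labels. By Markov's inequality, some such $f$ also has $\sum_mp_m(f)\le2^{-n}$. Fix it. Since $\eta\le5\ell^{29}/\sqrt n$, its distance from $g$ is at most

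$$2\eta+|H_0|/2^n\le\ell^{30}/\sqrt n.$$

Now assume (E1)–(E5). A network is correct at an input only if it agrees with $g$ there or $f\ne g$ there. There are at least $2^n/\ell$ unseen inputs. Hence every network covered by Proposition B.2(3) has test accuracy $O(\varepsilon\ell)=O(\ell^{-2})$.

**The oracle.** Under each convention, an oracle solution has $\|W^{(1)}\|_1\le K_0$, and hence $\beta=1$. A non-maximal clause has a literal whose deletion leaves it allowed. Deleting that literal preserves interpolation and lowers both norms. So all clauses of an oracle solution are maximal, and Proposition B.2(3) applies.

**The posterior.** For $K\ge2^n$, the number of parameter vectors of norm $K$ is at most

$$2\binom{(n+1)M}K2^K\le e^{2\ell K}.$$

By Proposition B.2(1), the normalising constant of $\pi_\lambda$ is at least $e^{-\lambda K_0}$. Therefore, for $\lambda\ge\ell^5$,

$$\pi_\lambda\big(\|\theta\|_1>(1+\varepsilon)K_0\big)\le e^{\lambda K_0}\sum_{K>(1+\varepsilon)K_0}e^{-(\lambda-2\ell)K}\le2e^{-(\varepsilon\lambda-4\ell)K_0}\le\frac1n.$$

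Fix a hidden unit, and consider the interpolators with $\beta=1$ in which that unit is a non-maximal clause. Delete its first removable literal. This map is at most $2n$-to-one and multiplies the posterior weight by $e^\lambda$. These interpolators thus have total posterior probability at most $2ne^{-\lambda}$.

By Markov's inequality, the probability of having $\beta=1$ and more than $2^n/n^3$ non-maximal clauses is at most $2n^5e^{-\lambda}\le1/n$. So Proposition B.2(3) applies with posterior probability at least $1-2/n$, and the mean test accuracy is $O(\ell^{-2})$. ∎

## C Proof of Theorem 4.2

We may assume $(\ell+1)\delta\le1/2$, since otherwise the bounds are trivial. Let $E=\{x:f(x)\ne g(x)\}$, so that $|E|\le\delta2^n$.

**The oracle uses few clauses.** Partition the cube by fixing $n-\ell$ bits, including all the bits on which $g$ depends. This gives at most $2^n/n\le\delta2^n$ subcubes. Keep halving any part that meets $E$ and is not a singleton. Each point of $E$ causes at most $\ell$ splits. We obtain at most $(\ell+1)\delta2^n\le M$ subcubes, on each of which $f$ is constant.

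An oracle solution therefore has $O(n\ell\delta2^n)$ literals. There are fewer than $2^{0.6n}$ distinct clauses with at most $n/10$ literals. So an oracle solution has at most $T$ distinct clauses, for a fixed integer $T$ with

$$2^n/n\le T=O(\ell\delta2^n).$$

We treat solutions with $\beta=1$ and bound their errors on $Z=f^{-1}(0)$. For $\beta=-1$, the same argument applies to $1-f$ and $1-g$.

**Two sampling events.** A fixed set of $t$ inputs avoids $S$ with probability at most $(1-m/2^n)^t\le e^{-t/\ell}$. There are $3^n$ subcubes. The number of unions of at most $T$ subcubes of dimension at most $\sqrt n$ is at most

$$\big(en(n+1)^{\sqrt n}\big)^T\le e^{T\ell\sqrt n}.$$

Hence, except with probability $o(2^{-n})$, both of the following hold.

1. Every subcube avoiding $S\cap Z$ has at most $3n\ell$ points of $Z$.
2. Every such union avoiding $S\cap Z$ has at most $2T\ell^2\sqrt n$ points of $Z$.

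The second statement bounds the errors made by the clauses of dimension at most $\sqrt n$.

**Large clauses.** Let $C$ be a clause of dimension greater than $\sqrt n$, and put $R=C\cap Z$. The edge-isoperimetric inequality (Harper, 1964) says that a nonempty subset $R$ of the cube spans at most $\frac12|R|\log_2|R|$ edges. Since $|R|\le3n\ell$, the degrees within $R$ sum to at most $6n\ell^2$. So at most $12\ell^2\sqrt n$ points of $R$ have $\sqrt n/2$ or more neighbours in $R$. Over all clauses, these account for at most $12T\ell^2\sqrt n$ errors.

Every other point of $R$ has more than $\sqrt n/2$ neighbours with $f=1$. If such a point is not in $E$, it has $g=0$. At most $\sqrt n/4$ flips change $g$, so it then has at least $\sqrt n/4$ neighbours in $E$. Counting the edges at $E$ shows that the whole cube contains at most $4\sqrt n\,|E|$ points with that many neighbours in $E$.

The total number of errors on $Z$ is therefore at most

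$$14\,T\ell^2\sqrt n+(1+4\sqrt n)|E|=O(\ell^3\sqrt n\,\delta\,2^n).$$

**Test accuracy.** If $g$ is balanced, then $|Z|\ge(1/2-\delta)2^n$. The test set is a uniform set of at least $2^n/\ell$ inputs. By Hoeffding's inequality for sampling without replacement, at least a $1/2-\delta-1/n$ fraction of it lies in $Z$, except with probability $o(2^{-n})$. Subtracting the errors on $Z$ gives test accuracy at least $1/2-O(\ell^4\sqrt n\,\delta)$. The failure probabilities for both signs sum to less than $2^{-n}$. ∎
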